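# Near-Minimum-Time Predictive Control on a Roadmap with Computation Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governors such as the Path Feasibility Governor let a predictive controller safely cross the free space found by a geometric planner, but they do not compare the resulting motion with the fastest one. Kinodynamic planners that make this comparison discretize the state space, at a cost exponential in its dimension. We show that this cost can be avoided. The plant is a chain of $m$ integrators in $\mathbb R^d$, the planner supplies $M$ convex cells, and distances are measured in $\ell_p$ for an integer $p\ge2$. The state and input constraints are convex or, if the cells are small, convex in the input only. Our governor solves convex programs that each involve $O(\epsilon^{-p-1})$ cells. The closed loop satisfies all constraints in continuous time and moves from rest to rest within a factor $1+\epsilon$ of the fastest trajectory that keeps a normalized margin $\epsilon$. For fixed $m$, $p$ and $\epsilon$, the computation is polynomial in $d$, $M$, the speed bound, the optimal time and the inverse of the smallest cell radius. Unless P = NP, no such scheme exists for $p=\infty$, and for $p=2$ the dependence on $1/\epsilon$ cannot be polynomial.

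## I. Introduction

Motion planning is usually split between a planner, which finds free space, and a controller, which moves the system through it. The split keeps the dynamics out of the geometric search, and its drawback is a loss of speed. We ask whether the lost speed can be recovered without bringing back an exponential search.

Governor methods make the split safe. The Path Feasibility Governor (PathFG) of Zhang, Liu and Liao-McPherson [1], which builds on [2], advances the reference of a Model Predictive Control (MPC) law along a planned path. It guarantees constraint satisfaction and finite-time convergence of the reference, and [3] gives similar guarantees on unions of polytopes. Neither work bounds the arrival time in terms of the optimum, and the simulations in [1] slow down as the clearance shrinks.

Kinodynamic planners do offer near-optimality. The approximation scheme of Donald, Xavier, Canny and Reif [4] and its refinement [5] compete with the fastest trajectory that keeps a safety margin. Sampling-based planners have asymptotic guarantees of a similar kind [6], [7]. These methods rely on covering the state space, and their bounds are exponential in its dimension.

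A third family optimizes over convex cells. Mixed-integer formulations [8], [9] are globally optimal for a given discretization, but have exponential worst-case cost. Recent biconvex methods [10], [11] scale well and converge, but come with no bound on their distance from the optimum.

In this paper, we construct a governor that is near-optimal over all routes through the planner's cells, for plants of fixed order and under Assumptions 1 and 2 below. At a fixed margin, its computation is polynomial, with a degree that depends on neither the dimension nor the clearance. To our knowledge, this is the first approximation scheme for continuous-time minimum-time planning with second- or higher-order dynamics that is polynomial in the dimension. The degree is large, so this is a complexity result and not a real-time method.

The main difficulty is that a fast vehicle passes arbitrarily many cells before it can change course, so cell sequences cannot be enumerated even over short windows. For cubes, this makes approximation NP-hard. For $p<\infty$, we show that a bounded number of well-chosen cell constraints enforce all the others in a window, and that solutions on overlapping windows can be blended. Both facts hold on the same windows, however widely the cell radii vary.

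Several ingredients are borrowed. Guessing a few constraints and bounding their number by uniform convexity is the core-set method of Bădoiu, Har-Peled and Indyk [12]. Stopping-time decompositions and patching come from Whitney extension theory; the closest result there is the finiteness principle for smooth selection [13], whose constants depend on the target dimension. We also use weighted Fekete points [14]. Our lower bounds follow the tradition of Megiddo's reductions in unbounded dimension [15].

Section II states the problem, Section III describes the controller, and Section IV gives its guarantees. Section V specializes to derivative limits and gives the lower bounds. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the $\ell_p$ norm on $\mathbb R^d$, where $p\ge2$ is an integer unless we write $p=\infty$. The norm of a tuple of vectors is the largest norm of its members, and $\mathcal B_\rho(c)$ is a closed ball. We write $[a:b]=\{a,\dots,b\}$ and $\#I$ for cardinality. The letter $C$ denotes constants that depend only on $m$ and $p$.

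## II. Problem Formulation

Consider the system
$$q^{(m)}(t)=u(t)\in\mathbb R^d,\qquad x=(q,\dot q,\dots,q^{(m-1)}),\tag{1}$$
subject to
$$g(x,u)\le0,\qquad q\in\mathcal F:=\bigcup_{i=1}^M Q_i.\tag{2}$$
The function $g$ collects the state and actuator limits. The *cells* $Q_i\subseteq\mathcal B_{\rho_i}(c_i)$ are closed convex obstacle-free sets supplied by the planner, and together they form the *roadmap*. Each cell is tightened relative to its own radius:
$$Q_i^\alpha:=\{q\mid\mathcal B_{\alpha\rho_i}(q)\subseteq Q_i\},\qquad\mathcal F_\alpha:=\bigcup_iQ_i^\alpha.$$
Let $\bar\rho:=\max_i\rho_i$, and fix $\epsilon\in(0,1)$.

**Assumption 1.** The function $g$ is 1-Lipschitz and $\bar\rho\le1$. There is $V\ge1$ such that $g(x,u)\le0$ implies $\|u\|\le1$ and $\|q^{(j)}\|\le V$ for $1\le j<m$. Oracles provide values and subgradients of $g$, and separating hyperplanes for the sets $Q_i^\alpha$.

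The three bounds equal to 1 amount to a choice of units, and $\epsilon$ is measured in these units.

**Assumption 2.** One of the following holds.

A) The function $g$ is convex.

B) The function $g(x,\cdot)$ is convex for each $x$, and $\bar\rho\le(\kappa\epsilon)^m$, where $\kappa>0$ is the constant of Lemma 4 and depends only on $m$.

Case A covers linear plants whose position is a flat output of order $m$ in every channel. The position dynamics of the linearized quadrotor in [1] have this form, with $m=3$, once the thrust rate is limited. Case B covers nonlinear plants in thin tubes, such as fully actuated manipulators with torque and velocity limits. It needs subgradients in $u$ only.

Let $\bar x_r:=(r,0,\dots,0)$. A trajectory has *margin* $\epsilon$ if $g(x,u)\le-\epsilon$ almost everywhere and $q\in\mathcal F_\epsilon$ throughout. We are given $r_0\ne r$ such that resting at either point has margin $\epsilon$. Let $T_\epsilon^*$ be the infimum of the durations of trajectories from $\bar x_{r_0}$ to $\bar x_r$ with margin $\epsilon$.

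*Control objectives:* starting from $\bar x_{r_0}$, the closed loop should achieve

1. Safety: (2) holds at all times, including between samples;
2. Near-optimality: $x(t)=\bar x_r$ for all $t\ge(1+\epsilon)T_\epsilon^*$.

**Remark 1 (Paths).** A planned path of length $L$ and clearance $\rho$, as used by the PathFG, yields a roadmap of $\lceil L/(\epsilon\rho)\rceil+1$ balls of radius $\rho$, in any dimension. The set $\mathcal F_\epsilon$ then contains the tube of radius $(1-2\epsilon)\rho$ around the path.

## III. Controller Design

The governor selects a schedule of cells and terminal states, and the MPC controls the plant within that schedule.

### A. Sampled Model and MPC

Let $\underline\rho>0$ be a lower bound on all $\rho_i$ and on $\|r-r_0\|$. Set
$$\theta:=\epsilon/5,\qquad h:=\theta\underline\rho/(mV).\tag{3}$$
For a sequence $w$ in $\mathbb R^d$, define $Dw_k:=(w_{k+1}-w_k)/h$ and
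$$\xi_k:=(w_k,\dots,D^{m-1}w_k),\qquad u_k:=D^mw_k,\qquad z_k:=(\xi_k,u_k).$$
The state $\xi_k$ carries the same information as $w_k,\dots,w_{k+m-1}$.

Let $\beta$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$. The curve $q(t)=\sum_kw_k\beta(t/h-k+m)$ satisfies [16]
$$q^{(j)}(t)\in\operatorname{conv}\{D^jw_k,\dots,D^jw_{k+m-j}\},\qquad kh<t<(k+1)h,\quad 0\le j\le m.\tag{4}$$
In particular, its input equals $u_k$ on that interval. Moreover, $x(kh)$ is the image of $\xi_k$ under a unit triangular linear map that fixes every rest state. Hence $(\xi_k,u_k)$ is the exact zero-order-hold model of (1), written in other coordinates.

A sequence on an integer interval $J$ has *margin* $\alpha$ if $w_k\in\mathcal F_\alpha$ for $k\in J$, and $g(z_k)\le-\alpha$ whenever $[k:k+m]\subseteq J$. A *plan* of length $n\ge m$ is a sequence on $[0:n+m-1]$ with
$$w_k=r_0\ \text{ for }k<m,\qquad w_k=r\ \text{ for }k\ge n.\tag{5}$$

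The governor produces a plan $\bar w$ of margin $\theta$, together with indices $i_k$ such that $\bar w_k\in Q^\theta_{i_k}$. Choose any horizon $N\ge1$ and any convex stage cost $\ell$. At step $k<n$, the MPC sets $k':=\min\{k+N,n\}$ and solves, from the current state,
$$\min\sum_{j=k}^{k'-1}\ell(z_j)\quad\text{s.t.}\quad\xi_{k'}=\bar\xi_{k'},\quad g(z_j)\le-\theta,\quad w_j\in Q^\theta_{i_j}\quad(k\le j<k').\tag{6}$$
It applies the first input, and it applies $u=0$ from step $n$ on. Problem (6) is convex under Assumption 2A. In either case, our guarantees need only a feasible point of (6).

### B. Checkpoint Governor

The governor uses the parameters
$$W:=\lceil C_0/\theta\rceil,\quad B:=2W+5,\quad\delta:=\Big(\frac{\theta}{2m+2}\Big)^p,\quad K:=\Big\lceil\frac{(m+1)B}{\delta}\Big\rceil,$$
where $C_0$ is the constant of Lemma 6. Thus $K\le C\epsilon^{-p-1}$.

For a given $n$, a *reference* consists of:

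- a window $J\subseteq[0:n+m-1]$, split into at most $B$ consecutive intervals called *blocks*;
- a set $A$ of at most $mB$ *anchors* and a set $E$ of at most $K$ *checkpoints*, each a pair $(k,i)\in J\times[1:M]$;
- under Assumption 2B, an $m$-tuple of cells for each block.

Under Assumption 2A, put $\mathcal Z_k:=\{g\le-3\theta\}$. Under Assumption 2B, let $\nu:=\lceil\bar\rho^{1/m}/h\rceil$. For a block $I$, let $\hat w$ be the polynomial of degree less than $m$ that takes the centers of its $m$ cells at the indices $\min I+j\nu$, $0\le j<m$. With $\hat\xi_k$ the state of $\hat w$, put
$$\mathcal Z_k:=\{(\xi,u)\mid\|\xi-\hat\xi_k\|\le\theta/4,\ g(\hat\xi_k,u)\le-3\theta\},\qquad k\in I.$$
In both cases, $\mathcal Z_k$ is convex and contained in $\{g\le-2\theta\}$.

Each reference defines a convex program over sequences on $J$:
$$\begin{aligned}\min\ \ &\Phi(w):=\sum_{(k,i)\in A}\frac{\|w_k-c_i\|^p}{\rho_i^p}+\sum_{\text{blocks }I}\frac1{\#I}\sum_{[k:k+m]\subseteq I}\|D^mw_k\|^p\\ \text{s.t.}\ \ &z_k\in\mathcal Z_k\ \text{ whenever }[k:k+m]\subseteq J,\\&w_k\in Q_i^{3\theta}\ \text{ for }(k,i)\in A\cup E,\qquad\text{(5) holds on }J.\end{aligned}\tag{7}$$
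We seek a feasible point whose cost is within $\delta$ of the minimum, using the ellipsoid method with the iteration limit given in Appendix B. Any sequence it returns is a *candidate*.

Candidates are joined along seams. A *seam* is an interval $[a:b]$ split into $W+2$ consecutive blocks, each with at least $m$ indices. Fix a nondecreasing, piecewise polynomial $C^m$ function $\Psi$ with rational coefficients, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\lambda_k:=\frac1W\sum_I\Psi\Big(\frac{k-\min I}{\#I}\Big),$$
where $I$ ranges over the $W$ inner blocks. Then $\lambda=0$ on the first block and $\lambda=1$ on the last. The *blend* of candidates $w$ and $w'$ equals $(1-\lambda)w+\lambda w'$ on $[a:b]$ and equals $w'$ on $[b+1:b+m]$, provided these values are defined.

A sequence on $[a:b+m]$, with $a\le b$, is regarded as an arc from $(a,\xi_a)$ to $(b+1,\xi_{b+1})$.

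> **Algorithm 1 (Checkpoint governor).** For $n=m,m+1,\dots$:
> 1. Solve (7) for every reference.
> 2. Form all restrictions of candidates to subintervals, and all blends. Keep those of margin $\theta$ as arcs.
> 3. If a chain of arcs leads from $(0,\bar x_{r_0})$ to $(n,\bar x_r)$, return its concatenation and stop.

Consecutive arcs agree on their $m$ common entries, so any output is a plan of margin $\theta$.

## IV. Theoretical Analysis

We first record that the output of the governor can be executed safely.

**Theorem 1 (Safety and Feasibility).** Let Assumption 1 hold, and let $\bar w$ be a plan of length $n$ and margin $\theta$. Then (6) is feasible at every step, the closed loop satisfies (2) at all times, and $x(t)=\bar x_r$ for $t\ge nh$.

*Proof.* Given in Appendix A. ∎

The main result is that the governor finds a nearly shortest plan with polynomial effort.

**Theorem 2 (Near-Optimality).** Let Assumptions 1 and 2 hold, with $2\le p<\infty$ and $T^*_\epsilon<\infty$. Then Algorithm 1 returns a plan with $nh\le(1+\epsilon)T^*_\epsilon$. It uses at most
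$$\Big(M+\frac{VT_\epsilon^*}{\epsilon\underline\rho}\Big)^{C\epsilon^{-p-1}}\operatorname{poly}(d,\log R)\tag{8}$$
arithmetic operations and oracle calls, where $R:=2+\max_i\|c_i\|$.

*Proof.* Given in Appendix B. ∎

Together, the theorems establish both control objectives. The competing trajectory may use any measurable input and visit the cells in any order. The exponent in (8) does not depend on $d$, on the sampling period, or on the ratio between the largest and smallest cell.

**Remark 2 (Scope).** The model is nominal, and the cost of building the roadmap is not counted. Margins are relative to outer radii, so elongated cells or input sets call for a small $\epsilon$. For example, with $p=2$, a box input constraint forces $\epsilon=O(d^{-1/2})$. Theorem 3A shows that some restriction on shape is necessary.

## V. Motion Planning with Derivative Limits

We now take the cells to be $\ell_p$ balls of radius at most 1, and the constraints to be
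$$\|q^{(j)}\|\le a_j,\qquad1\le j\le m,\qquad a_m=1,\tag{9}$$
with all $a_j>0$ and all data rational. Put $\underline a:=\min_ja_j$ and $V:=\max_ja_j$. Let $T_\eta$ be the infimum of the rest-to-rest times from $r_0$ to $r$ inside $\mathcal F_\eta$ under the full, untightened limits (9).

### A. Approximation Scheme

In this setting, only the cells need a margin.

**Corollary 1.** Let $2\le p<\infty$, $\eta\in(0,1)$ and $T_\eta<\infty$. With $\epsilon=\eta\underline a/2$, the closed loop stays in $\mathcal F$, obeys (9), and arrives by time $(1+2\eta)T_\eta$. The running time of the governor is at most $\big(MV/(\epsilon\underline\rho)\big)^{C\epsilon^{-p-1}}$ times a polynomial in the input length.

*Proof.* Given in Appendix C. ∎

### B. Lower Bounds

For a constant $\Lambda\ge1$, the *gap problem* is to distinguish $T_\eta\le T$ from $T_0>\Lambda T$, given a roadmap and a number $T$. Any method that returns a safe trajectory of duration at most $\Lambda T_\eta$ solves it.

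**Theorem 3 (Hardness).** Fix $\Lambda\ge1$. The following hold already for $m=2$, $\underline a=1$, $V\le M$, $\underline\rho=1/2$ and balls of equal radius.

A) For $p=\infty$ and $\eta=1/8$, the gap problem is NP-hard.

B) For $p=2$, it is NP-hard when $1/\eta$ may be polynomial in the input length $S$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\eta)S^{o(\eta^{-1/3})}$ for any computable function $f$.

*Proof.* Given in Appendix D. ∎

Thus, if P ≠ NP, a scheme like that of Corollary 1 exists for $p\in\{2,3,\dots,\infty\}$ exactly when $p$ is finite. For $p=2$, the margin cannot be dropped, and under ETH the degree of the polynomial must grow as a power of $1/\eta$.

## VI. Conclusion

Under Assumptions 1 and 2, and at a fixed order, norm and margin, a planner's roadmap can be crossed in nearly minimum time with computation polynomial in the dimension. Any exponential cost is then confined to the geometric task of building the roadmap. Open questions include closing the gap between the exponents $\eta^{-3}$ and $\eta^{-1/3}$ for $p=2$, treating zero dynamics and disturbances, and finding a version fast enough for online use.

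## Appendix

### A. Proof of Theorem 1

The plan is feasible for (6) at $k=0$. Given a feasible point at step $k$, discard its first input and, if $k'<n$, append $\bar u_{k'}$. The appended stage is $\bar z_{k'}$, which satisfies the constraints and leads to $\bar\xi_{k'+1}$. By induction, (6) is always feasible and $\xi_n=\bar x_r$.

The closed-loop sequence has $g(z_k)\le-\theta$ and $w_k\in Q_{i_k}^\theta$ for $k<n$, and it is constant afterwards. Hence $\|D^jw_k\|\le V$ for all $k\ge0$ and $1\le j\le m$. For $t\in[kh,(k+1)h]$, (3) and (4) give
$$\|x(t)-\xi_k\|\le mhV=\theta\underline\rho\le\theta\min\{1,\rho_{i_k}\}.$$
Therefore $g(x(t),u_k)\le0$ and $q(t)\in Q_{i_k}$. ∎

### B. Proof of Theorem 2

We sample a nearly optimal trajectory and divide its time axis into blocks adapted to the radii of the cells it visits. The blocks are short enough for $\Phi$ to control every position, which bounds the number of checkpoints. They are also long enough for any two sequences in the same cells to have comparable differences, which permits blending. The governor does not know these blocks, but it enumerates them.

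We begin with the sampling step.

**Lemma 1.** There is a plan $w^*$ of margin $4\theta$ whose length satisfies $nh\le(1+\epsilon)T^*_\epsilon$.

*Proof.* Take a trajectory of margin $\epsilon=5\theta$ and duration $T\le T_\epsilon^*+h$, and extend it by rest in both directions. Put $t_k:=(k-m+1)h$, $w_k^*:=q(t_k)$ and $n:=\lceil T/h\rceil+m-1$. Then (5) holds and $w^*_k\in\mathcal F_{4\theta}$. Also,
$$D^jw_k^*=\int_{[0,1]^j}q^{(j)}\big(t_k+h(s_1+\dots+s_j)\big)\,ds.$$
It follows that $\|\xi_k^*-x(t)\|\le mhV\le\theta$ on $[t_k,t_k+mh]$, so $g(\xi_k^*,u(t))\le-4\theta$ almost everywhere on that interval. Convexity in $u$ gives $g(z_k^*)\le-4\theta$.

Finally, $nh\le T^*_\epsilon+(m+1)h$. Since $\underline\rho\le\|r-r_0\|\le VT_\epsilon^*$, we have $(m+1)h\le2\theta T_\epsilon^*$. ∎

Fix this plan, and extend it by $r$ to all larger indices. From now on, $i_k$ denotes an index with $w_k^*\in Q_{i_k}^{4\theta}$, and $\varrho_k:=\rho_{i_k}$. Write $|I|:=h\,\#I$ and $\tau:=\bar\rho^{1/m}$, and note that $h\le\tau\le1$.

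For a finite set $F$ of indices, let $f[F]$ be the divided difference of the sequence $f$ at the times $ht$, $t\in F$. For $t\in F$, let
$$\omega_t(k):=\prod_{t'\in F\setminus\{t\}}h(k-t').$$
We use the classical fact that, when $\#F=j+1$,
$$j!\,f[F]\in\operatorname{conv}\{D^jf_k\mid\min F\le k\le\max F-j\}.\tag{10}$$
This is an identity for consecutive indices. Otherwise, let $a=\min F$ and $b=\max F$, and pick $t\in[a:b]\setminus F$. Then
$$(b-a)f[F]=(t-a)f[(F\setminus\{b\})\cup\{t\}]+(b-t)f[(F\setminus\{a\})\cup\{t\}],$$
and (10) follows by induction on $b-a$.

The next lemma bounds all differences of a sequence using $m$ of its values.

**Lemma 2.** Let $J$ be an interval with $|J|\le L$, and let $F\subseteq J$ have $m$ elements. Suppose that $\|D^mf_k\|\le2$ whenever $[k:k+m]\subseteq J$, and that $\|f_t\|\le2L|\omega_t(t)|$ for $t\in F$. Then $\|D^jf_k\|\le CL^{m-j}$ whenever $0\le j\le m$ and $[k:k+j]\subseteq J$.

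*Proof.* Let $b_j$ be the largest of these norms, or $0$ if there is none. Then $b_m\le2$. For $j<m$, choose $F'\subseteq F$ with $j+1$ elements. The Lagrange form of the divided difference gives $\|f[F']\|\le2mL^{m-j}$. Any two values of $D^jf$ on $J$ differ by at most $Lb_{j+1}$. By (10), $b_j\le2m\,j!\,L^{m-j}+Lb_{j+1}$, and downward induction finishes the proof. ∎

We now define the blocks. If $\#I\le m$, put $F(I):=I$. Otherwise, fix an $m$-element set $F(I)\subseteq I$ that maximizes $\prod_{t<t'}(t'-t)\big/\prod_t\varrho_t$, the products being taken over the set. Exchanging $t$ for $k$ cannot increase this ratio, so
$$\frac{|\omega_t(k)|}{\varrho_k}\le\frac{|\omega_t(t)|}{\varrho_t}\qquad\text{for }t\in F(I),\ k\in I.\tag{11}$$
In this case, define $\mu(I):=\max_{t\in F(I)}\varrho_t/|\omega_t(t)|$. Call $I$ *short* if $\#I\le m$ or $|I|\le\mu(I)$.

**Lemma 3.** If $I$ is short, then $|I|\le4m\tau$. Moreover, every sequence $f$ satisfies
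$$\frac{\|f_k\|}{\varrho_k}\le\sum_{t\in F(I)}\frac{\|f_t\|}{\varrho_t}+\frac1{\#I}\sum_{[l:l+m]\subseteq I}\|D^mf_l\|,\qquad k\in I.\tag{12}$$

*Proof.* Both claims are clear if $\#I\le m$. Otherwise, let $F=F(I)$, and let $s\in F$ attain $\mu(I)$. By (11),
$$|\omega_s(k)|\le\varrho_k/\mu(I)\le\varrho_k/|I|,\qquad k\in I.\tag{13}$$
Inequality (12) is trivial for $k\in F$. For $k\notin F$, Lagrange interpolation with remainder gives
$$f_k=\sum_{t\in F}\frac{\omega_t(k)}{\omega_t(t)}f_t+\omega_s(k)\Big(f[(F\setminus\{s\})\cup\{k\}]-f[F]\Big).$$
By (10), the last bracket has norm at most the diameter of the values of $D^{m-1}f$ on $I$, which is at most $h\sum_l\|D^mf_l\|$. Now (11) and (13) give (12).

If $\#I<2m$, then $|I|\le2m\tau$. If $\#I\ge2m$, at most $(m-1)(\#I/(2m)+1)<\#I$ indices lie within $\#I/(4m)$ of a root of $\omega_s$. At any other index of $I$, (13) gives $(|I|/(4m))^{m-1}\le\tau^m/|I|$. Hence $|I|\le4m\tau$. ∎

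Partition $[0:n+m-1]$ from left to right, each time taking the longest short initial interval of what remains. Call the pieces *true blocks*. Every true block $I$ except the last has at least $m$ indices, and the interval $I^+:=I\cup\{\max I+1\}$ is not short. Thus
$$\mu(I^+)<|I^+|\le2|I|.\tag{14}$$

A reference is *true* if it satisfies the following conditions:

- its blocks are true blocks;
- its anchors are the pairs $(t,i_t)$ with $t\in F(I)$, for each of its blocks $I$;
- its checkpoints have the form $(k,i_k)$;
- under Assumption 2B, the tuple for $I$ lists the cells $i_k$ at $k=\min I+j\nu$, $0\le j<m$.

All true references whose windows contain $k$ share the same set $\mathcal Z_k$. We next check that $w^*$ is strictly feasible for them.

**Lemma 4.** There is $\kappa>0$, depending only on $m$, such that under Assumption 2 every true reference has $\mathcal B_{\theta/8}(z_k^*)\subseteq\mathcal Z_k$ whenever $[k:k+m]$ lies in its window.

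*Proof.* Case A follows from the Lipschitz bound on $g$. In case B, let $k$ lie in the block $I$, and put $f:=w^*-\hat w$. Then $\|D^mf\|\le1$. The nodes $t=\min I+j\nu$ have spacing $h\nu\in[\tau,2\tau]$, so $\|f_t\|\le\tau^m\le\tau|\omega_t(t)|$.

By Lemma 3, the nodes and $[\min I:\max I+m-1]$ fit in an interval of duration at most $7m\tau$. Lemma 2 then gives $\|\xi_k^*-\hat\xi_k\|\le C_1\tau$, where $C_1$ depends only on $m$. With $\kappa:=1/(40C_1)$, this is at most $\theta/8$. Hence every $(\xi,u)\in\mathcal B_{\theta/8}(z_k^*)$ has $\|\xi-\hat\xi_k\|\le\theta/4$ and $g(\hat\xi_k,u)\le-3\theta$. ∎

This lemma also fixes the solver's iteration limit. Suppose a convex set in $\mathbb R^\Delta$ lies in a known Euclidean ball of radius $R_1$ and contains one of radius $R_2$, and a convex cost varies by at most $H$ on it. Then the ellipsoid method finds a feasible $\delta$-optimal point in $O(\Delta^2\log(2+R_1H/(R_2\delta)))$ iterations [17], [18]. For a true reference, after removing the entries fixed by (5), we have the following bounds:

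- Perturbing each free entry of $w^*$ by at most $(\theta/8)(h/2)^m$ preserves feasibility, by Lemma 4 and $h\le\underline\rho$.
- Every feasible $w$ has $\|w_k-w_k^*\|\le2m+2$, by (12).
- The cost satisfies $0\le\Phi\le(m+1)B$ on the feasible set.

A limit polynomial in $n$, $d$, $\log R$ and $\log(1/h)$ therefore suffices for every true reference. We use this limit for all references.

We can now show that few checkpoints enforce all the cell constraints in a window.

**Lemma 5.** Let $J$ be a union of at most $B$ consecutive true blocks. Some true reference with window $J$ yields a candidate $w$ with $w_k\in Q_{i_k}^{2\theta}$ for every $k\in J$.

*Proof.* Let $\|f\|_\Phi^p$ be the expression for $\Phi(f)$ with the centers $c_i$ replaced by $0$. By Jensen's inequality, each of the at most $m+1$ terms on the right of (12) is at most $\|f\|_\Phi$. Hence
$$\|f_k\|\le(m+1)\varrho_k\|f\|_\Phi,\qquad k\in J.\tag{15}$$
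Clarkson's inequality [19] states that $\|\frac{a+b}2\|^p+\|\frac{a-b}2\|^p\le\frac12(\|a\|^p+\|b\|^p)$ for $2\le p<\infty$. Applied term by term, it gives
$$\Phi\Big(\frac{w+w'}2\Big)+2^{-p}\|w-w'\|_\Phi^p\le\frac{\Phi(w)+\Phi(w')}2.\tag{16}$$

Let $\phi(E)$ be the optimal value of (7) for a set $E$ of pairs $(k,i_k)$. Since $w^*$ is feasible, $0\le\phi(E)\le(m+1)B$, whatever the size of $E$.

Start from $E=\emptyset$, and let $w$ be the candidate for $E$. If $w_k\notin Q_{i_k}^{2\theta}$ for some $k$, put $E':=E\cup\{(k,i_k)\}$. Every $w'$ feasible for $E'$ has $w_k'\in Q_{i_k}^{3\theta}$, so $\|w_k-w_k'\|\ge\theta\varrho_k$. By (15), $2^{-p}\|w-w'\|_\Phi^p\ge\delta$. The midpoint of $w$ and $w'$ is feasible for $E$, so (16) gives
$$\phi(E)+\delta\le\tfrac12\big(\phi(E)+\delta+\Phi(w')\big).$$
Thus $\phi(E')\ge\phi(E)+\delta$. This can happen at most $K$ times, and the last candidate has the required property. ∎

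The final lemma shows that blending such candidates barely affects the dynamics.

**Lemma 6.** Let $S$ be a seam made of true blocks. Let $w$ and $w'$ be candidates from Lemma 5 whose windows contain $S$, and let $v:=(1-\lambda)w+\lambda w'$. There is $C_0$, depending only on $m$, such that
$$\big\|z_k(v)-(1-\lambda_k)z_k(w)-\lambda_kz_k(w')\big\|\le C_0/W\qquad\text{whenever }[k:k+m]\subseteq S.$$

*Proof.* Put $f:=w'-w$, so that $\|f_k\|\le2\varrho_k$ and $\|D^mf\|\le2$ on $S$. By the discrete Leibniz rule, the error in the difference of order $l\le m$ is
$$\sum_{j=1}^l\binom lj(D^j\lambda_k)\,D^{l-j}f_{k+j}.\tag{17}$$
An inner block $I$ contributes to $D^j\lambda_k$ only if $k\in[\min I-m+1:\max I]$. Hence at most two blocks contribute for each $k$, and each contribution is at most $C|I|^{-j}/W$ in size.

For such a block, let $J:=[\min I-m+1:\max I+m]$. Then $J\subseteq S$, $|J|\le3|I|$, and $J$ contains both $I^+$ and $[k:k+m]$. At the nodes $t\in F(I^+)$, (14) gives
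$$\|f_t\|\le2\varrho_t\le2\mu(I^+)|\omega_t(t)|\le4|I|\,|\omega_t(t)|.$$
Lemma 2 with $L=3|I|$ yields $\|D^{l-j}f_{k+j}\|\le C|I|^{m-l+j}$. The contribution of $I$ to (17) is therefore at most $C|I|^{m-l}/W$, and $|I|\le4m$ by Lemma 3. ∎

It remains to assemble a chain. Suppose there are $P$ true blocks, and let $G:=\max\{0,\lfloor(P-2)/(W+2)\rfloor\}$. Group the first $G(W+2)$ blocks into consecutive seams $S_1,\dots,S_G$. Let $S_{G+1}$ be the remainder, which has at most $W+3$ blocks and at least $m+1$ indices. Put $S_0:=\emptyset$. For $0\le j\le G$, Lemma 5 gives a candidate $w^j$ on $S_j\cup S_{j+1}$.

For $1\le j\le G$, consider the blend of $w^{j-1}$ and $w^j$ along $S_j=[a:b]$. It has margin $\theta$, for the following reasons:

- Its entries lie in $Q_{i_k}^{2\theta}$, by convexity.
- For $k\le b-m$, its value $z_k$ lies within $C_0/W\le\theta$ of the convex set $\mathcal Z_k\subseteq\{g\le-2\theta\}$, by Lemma 6.
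- For $b-m<k\le b$, its value $z_k$ equals that of $w^j$.

This blend is an arc from the state of $w^{j-1}$ at $\min S_j$ to the state of $w^j$ at $\min S_{j+1}$. These arcs, followed by the restriction of $w^G$ to $S_{G+1}$, form a chain from $(0,\bar x_{r_0})$ to $(n,\bar x_r)$. Hence Algorithm 1 stops no later than at the $n$ of Lemma 1.

That value satisfies $n\le10mVT_\epsilon^*/(\epsilon\underline\rho)$. A reference, a restriction or a blend is specified by at most $CK$ integers bounded by $M+2n$, so there are at most $(M+2n)^{CK}$ of them. Each program and each margin test takes polynomial work, and the graph search is polynomial in the number of arcs. This proves (8). ∎

### C. Proof of Corollary 1

Take $g:=\max_j(\|q^{(j)}\|-a_j)$, which satisfies Assumptions 1 and 2A. Slowing a trajectory that obeys (9) by the factor $1+\eta$ gives $g\le-\eta\underline a/2$. Hence $T_\epsilon^*\le(1+\eta)T_\eta$, and the arrival time is at most $(1+\eta/2)(1+\eta)T_\eta\le(1+2\eta)T_\eta$.

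Since $T_\eta<\infty$, a polygon with at most $M$ edges, each inside one tightened ball, joins $r_0$ to $r$. Crossing each edge from rest to rest with the profile $\Psi$ takes time $C/\underline a$. Thus $T_\eta\le CM/\underline a$, and (8) gives the stated bound.

All tests compare rational $p$-th powers, and the ellipsoid method can be run with polynomially many bits [17]. The bound therefore also holds in the Turing model. ∎

### D. Proof of Theorem 3

Both parts use one corridor construction, which turns a question about finite point sets into a question about travel time.

**Lemma 7.** Let $Y_1,\dots,Y_Z\subset\mathbb R^{d-1}$ be nonempty finite sets of rational points of norm at most 2. Let $\rho\in[1/2,1]$ be rational, and let $1/\eta$ be an integer. In time polynomial in the size of these data and in $1/\eta$, one can build an instance as in Theorem 3 with the following properties.

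1. If some $y$ has $\|y\|\le(1-2\eta)\rho$ and $\max_j\operatorname{dist}(y,Y_j)\le(1-2\eta)\rho$, then $T_\eta\le T$.
2. If every $y$ has $\max_j\operatorname{dist}(y,Y_j)\ge\rho+\eta$, then $T_0>\Lambda T$.

*Proof.* Write $q=(s,y)$ with $s\in\mathbb R$. Put
$$H:=Z\lceil33\Lambda/\eta\rceil^2,\qquad L:=4ZH,\qquad T:=8\sqrt{ZH},\qquad a_1:=L.$$
For $l\in[1:ZH]$, zone $l$ consists of the balls of radius $\rho$ centered at $(s,c)$, where $s\in\eta\mathbb Z\cap[4l-4,4l]$, $c\in Y_j$ and $j\equiv l\pmod Z$. Add balls of radius $\rho$ centered at $r_0=(0,0)$ and $r=(L,0)$.

In case 1, the polygon through $r_0$, $(0,y)$, $(L,y)$ and $r$ lies in $\mathcal F_\eta$. Crossing its edges from rest to rest takes time at most $4+2\sqrt L\le T$.

In case 2, take any safe trajectory, extended by rest. It has $\|y\|\le3$ and $\|\ddot y\|\le1$, so Taylor's formula over two time units gives $\|\dot y\|\le4$. Let $t_l$ be the first time at which $s=4l-2$. Only balls of zone $l$ meet this hyperplane, so $\operatorname{dist}(y(t_l),Y_j)\le\rho$ for $j\equiv l$.

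Divide the zones into $H$ rounds of $Z$ consecutive zones. At the first time $t_l$ of a round, some $Y_j$ is at distance at least $\rho+\eta$ from $y(t_l)$. Hence $y$ moves by at least $\eta$ before the last such time of that round. The total duration is at least $H\eta/4>\Lambda T$. ∎

*Part A.* Given a 3-SAT formula, use one coordinate for each variable. Let $Y_j$ contain $\frac32e_i$ or $-\frac32e_i$ for each literal of clause $j$, according to its sign. Take $\rho=1$ and $\eta=1/8$.

A satisfying assignment, encoded with entries $\pm3/4$, gives case 1. If the formula is unsatisfiable, the sign pattern of any $y$ falsifies some clause $j$, with zeros assigned arbitrarily. Then $\operatorname{dist}(y,Y_j)\ge3/2$, which gives case 2.

*Part B.* In Multicolored Clique, the vertices of a graph are split into $k\ge4$ classes, and one seeks a clique with a vertex in each class. This problem is NP-hard, and under ETH it has no algorithm with running time $f(k)S^{o(k)}$ [20, Ch. 14].

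Use one coordinate for each vertex. For each of the $Z=\binom k2$ pairs of classes, let $Y_j$ contain $\frac12(e_u+e_v)$ for every edge $uv$ between them. We may assume these sets are nonempty. Put $\eta:=1/(8k^3)$ and $\rho_*:=(1/2-1/k)^{1/2}$, and choose a rational $\rho\in[\rho_*+2\eta,\rho_*+3\eta]$.

If $v_1,\dots,v_k$ is a clique, let $y=\frac1k\sum_ie_{v_i}$. Then $\|y\|\le\rho_*$, and $y$ is at distance $\rho_*$ from the point of each clique edge. Since $\rho_*\le(1-2\eta)\rho$, case 1 holds.

Suppose there is no clique. Given $y$, choose a nearest point $y_j\in Y_j$ for each $j$. Let $\pi_i$ be the empirical distribution of the $k-1$ chosen endpoints in class $i$. The points $y_j$ have mean $\frac1k\sum_i\pi_i$ and squared norm $1/2$. Some $\pi_i$ is not a point mass, and for it $\|\pi_i\|^2\le1-1/k$. The mean squared distance from $y$ is at least the variance, so
$$\max_j\|y-y_j\|^2\ge\frac12-\frac1{k^2}\sum_i\|\pi_i\|^2\ge\rho_*^2+k^{-3}.$$
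Hence $\max_j\|y-y_j\|\ge\rho_*+k^{-3}/2\ge\rho+\eta$, and case 2 holds. The instance has polynomial size and $\eta^{-1/3}=2k$, which proves both claims. ∎
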